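# NAIS-Net Revisited: A Short Stability Proof by Translating the State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the stability theorem for NAIS-Net, the residual architecture of Ciccone, Gallieri, Masci, Osendorfer and Gomez, in a corrected form. A correction is unavoidable: the printed spectral radius condition admits a two-neuron tanh block with a periodic orbit and a two-neuron ReLU block that diverges. We assume instead that the Jacobians contract in a *common norm*, as the original proof implicitly does. For symmetric state matrices the two conditions are equivalent. A constant input only *translates* the state, so the trajectory estimates for both activations follow from one nonexpansive map and the triangle inequality. All conclusions are recovered for both NAIS-Net implementations, with the necessary proviso that the tanh convergence rate depends on a bound for the initial error.

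## 1 Introduction

A residual block with shared weights is a discrete-time dynamical system, and the effect of making it deeper is a question of stability. NAIS-Net [1] feeds the input to every stage of such a block and constrains the state matrix. Its main result, Theorem 1 of [1], makes two groups of claims.¹ With tanh units, the state converges geometrically to an input-dependent equilibrium, input perturbations have a linear gain, and a ball around the equilibrium is robustly invariant. With ReLU units, two trajectories stay within a distance that does not grow with depth. These guarantees have motivated the use of the architecture elsewhere [2].

The proof in [1] linearizes along trajectories, separates free and forced responses, bounds a convolution with the impulse response, and examines the ReLU activation patterns by cases. It also passes from a bound on the spectral radius of each Jacobian to a bound on all of them in one norm. That step is invalid, and **the theorem as printed is false**.

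This paper proves a corrected theorem by an elementary argument. Its centre is the estimate

$$
\|x(k)-\bar x(k)\|\le \|x(0)-\bar x(0)\|+2\|A^{-1}B(u-\bar u)\|, \tag{1}
$$

which holds for both activations, for any two trajectories with inputs $u,\bar u$, and at every depth $k$. The proof uses no linearization, no series and no enumeration of activation patterns.

Section 3 states the theorem and lists its differences from the printed one. Section 4 shows that it covers the fully connected and convolutional blocks of [1], and Section 5 gives a counterexample for each difference. The theorems are proved in the supplementary material, without using any result of [1]. The next section reviews the ideas on which the argument builds.

¹ We follow the version of [1] in which the ReLU claims are stated as incremental stability.

## 2 Background and Related Work

Stability of every Jacobian does not imply global stability of a nonlinear map. This is known from the discrete Markus–Yamabe problem [3] and from the second-order counterexamples to the discrete-time Kalman conjecture [4]. Seiler and Carrasco [5] build such examples by prescribing a periodic orbit and interpolating a nonlinearity. Our tanh example also starts from the orbit, but solves for the weights, since the nonlinearity is given.

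A common norm is the usual remedy in contraction theory. Writing an increment of the activation as a diagonal matrix of difference quotients is standard, as is centring a system at its equilibrium. Jafarpour et al. [6] use maximum norms to bound the displacement of the equilibrium of an implicit network, and Eq. (4) below is an estimate of that kind. The maximum-norm bound for convolutional blocks already appears in [1]. The energy norm that we use for symmetric weights appears in Centorrino et al. [7, Lemma 17]. In the corresponding coordinates, a symmetric block is a gradient step on a convex potential, and such steps are known to be nonexpansive [8, 9].

We know of no other proof of the NAIS-Net theorem. The shortest standard route to an input-output gain iterates an error bound of the form $\|e^+\|\le\bar\rho\|e\|+c\|w\|$. That route needs $\bar\rho<1$ at every step. A single inactive ReLU forces $\bar\rho\ge1$, and the resulting bound grows with depth. Here each of the two trajectories is centred at *its own* equilibrium. The input difference then enters only twice, at the start and at the end, so nonexpansiveness is enough.

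## 3 Stability of NAIS-Net Blocks

**The block.** A fully connected or vectorized convolutional block is

$$
x(k+1)=x(k)+h\,\sigma\big(Ax(k)+Bu+b\big), \tag{2}
$$

with state $x\in\mathbb R^n$, constant input $u\in\mathbb R^m$ and step $h>0$. The activation $\sigma$ is tanh or ReLU, applied entrywise. Let $\mathcal D(\underline\sigma)$ be the set of diagonal matrices with diagonal entries in $[\underline\sigma,1]$, and put

$$J_D=I+hDA .$$

**Stability analysis.** With $\rho$ denoting the spectral radius, the hypothesis of [1] can be written as follows.²

**Condition 1.** For every $\underline\sigma\in(0,1]$, $\ \max_{D\in\mathcal D(\underline\sigma)}\rho(J_D)<1$.

We use its norm version.

**Condition 2.** There is a norm on $\mathbb R^n$ such that, for every $\underline\sigma\in(0,1]$, $\ \max_{D\in\mathcal D(\underline\sigma)}\|J_D\|<1$.

The input space carries any norm, and matrix norms are the induced ones. When $A$ is symmetric and negative definite, the *energy norm* is $\|x\|=(-x^TAx)^{1/2}$.

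**Theorem 1** (Stability for shared weights). *Under Condition 2, the matrix $A$ is invertible. Let $0<\underline\sigma\le\frac13$, let $\bar\rho<1$ be any upper bound for $\|J_D\|$ on $\mathcal D(\underline\sigma)$, and set*

$$
x_u=-A^{-1}(Bu+b),\qquad \gamma(t)=\frac{h\|B\|}{1-\bar\rho}\,t .
$$

*With tanh activation:*

* **(a)** *The point $x_u$ is the only equilibrium for the input $u$, and it is globally asymptotically stable.*

* **(b)** *Let $r>0$, and let $\underline\sigma$ be below a positive threshold depending only on $r$, $A$ and the norm. For all $u,w\in\mathbb R^m$, every trajectory with input $u+w$ and $\|x(0)-x_u\|\le r$ satisfies*
$$
\|x(k)-x_u\|\le\bar\rho^{\,k}\|x(0)-x_u\|+\gamma(\|w\|),\qquad k\ge0 .
$$
*The case $w=0$ is geometric convergence.*

* **(c)** *Let the norm be the energy norm or the maximum norm, and let $\underline\sigma$ be below a positive threshold depending only on $A$ and $h$. For every $\mu\ge0$, the ball*
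$$\mathcal X=\{x:\|x-x_u\|\le\gamma(\mu)\}$$
*is positively invariant under all inputs $u+w$ with $\|w\|\le\mu$, even if $w$ changes at each step.*

*With ReLU activation, and also with tanh:*

* **(d)** *Any two trajectories $x,\bar x$ with inputs $u,\bar u$ satisfy Eq. (1). In particular, for all $k\ge0$,*
$$
\|x(k)-\bar x(k)\|\le\bar\rho^{\,k}\|x(0)-\bar x(0)\|+\gamma(\|u-\bar u\|)+\zeta,
\qquad \zeta=\frac{\|x(0)-\bar x(0)\|}{1-\bar\rho}. \tag{3}
$$
*This is incremental input-output practical stability. The case $u=\bar u$ is incremental practical stability.*

The formulas for $\gamma$, $\zeta$ and $\mathcal X$ are those of [1]. One may also take for $\bar\rho$ the spectral maximum of Condition 1 at any sufficiently small slope bound. Indeed, that maximum is below $1$ and tends to $1$ with the slope bound tending to $0$, so it is eventually admissible in Theorem 1.

**Differences from the printed statement.** The equilibrium formula is the one in the supplement of [1], whose main text omits the sign and the bias. There are three other differences.

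1. Condition 2 replaces Condition 1. Without this change, (a), (b) and (d) are false (Sections 5.1 and 5.2).
2. The slope bound $\underline\sigma$, which [1] describes as arbitrarily small, has to be small enough. In (b) it must depend on $r$. For ReLU one cannot take $\underline\sigma=1$, that is, compute $\bar\rho$ from the fully active Jacobian alone (Section 5.3).
3. Part (c) is stated for the two norms that serve the two implementations. It fails in some other norms that satisfy Condition 2 (Section 5.3).

² In [1] the supremum is over the states and inputs at which all slopes are at least $\underline\sigma$. If $A$ is singular, every $J_D$ has the eigenvalue $1$. If $A$ is invertible, the pre-activation takes every value, so for tanh the slope matrices are exactly $\mathcal D(\underline\sigma)$. The same holds for ReLU when the kink has the slopes $[0,1]$, as in one part of the supplement of [1]. Elsewhere [1] uses only $D=I$ for ReLU. Our counterexamples satisfy the hypothesis under both readings.

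## 4 Implementation

Both weight constraints of [1] imply Condition 2 in a norm allowed in part (c). All four parts of Theorem 1 therefore apply to them.

**Fully connected blocks.** Here $A=-R^TR-\epsilon I$, with $\|R^TR\|_F\le1-2\epsilon$, $\ 0<\epsilon<\frac12$ and $h\le1$.

**Theorem 2** (Symmetric weights). *If $A$ is symmetric and $\rho(I+hA)<1$, then $A$ is negative definite and Condition 2 holds in the energy norm, with $\|J_D\|=\rho(J_D)$. Thus Conditions 1 and 2 are equivalent for symmetric $A$. The fully connected blocks satisfy these assumptions.*

**Convolutional blocks.** These have unit stride, size-preserving zero padding and $h\le1$. The central weight from channel $c$ to itself is $-1-\delta_c$. The absolute values of all other state weights feeding channel $c$ sum to at most $1-\epsilon-|\delta_c|$, where $\epsilon>0$.

**Theorem 3** (Diagonally dominant weights). *If $\|I+hA\|_\infty<1$, then Condition 2 holds in the maximum norm. The convolutional blocks satisfy this assumption.*

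## 5 Counterexamples

Throughout this section $h=1$, so the pre-activation $z=Ax+Bu+b$ obeys $z^+=z+A\sigma(z)$. Unless stated otherwise, $B=I$ and $b=0$. The following test is proved in Appendix C.

**Lemma 1.** *Let $n=2$, $\alpha=-A_{11}$, $\beta=-A_{22}$ and $\Delta=\det A$. If $0\le\alpha,\beta\le2$ and $\alpha\beta<\Delta<\alpha+\beta$, then Condition 1 holds.*

### 5.1 A Divergent ReLU Block

Take

$$A=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\qquad u=\begin{pmatrix}1\\0\end{pmatrix}.$$

Lemma 1 applies with $(\alpha,\beta,\Delta)=(0,2,1)$. The sequence $x(k)=(k,0)$ is a trajectory, since its pre-activation is $(1,-k)$. The constant sequence $\bar x(k)=(2,-1)$ is a trajectory for the same input. Their distance is unbounded, so both ReLU claims of [1] fail, in every norm and with any constants.

### 5.2 A Periodic tanh Block

Let $L=\frac12\ln2$, so that $\tanh L=\frac13$ and $\tanh2L=\frac35$. For $\eta>0$ put $z_0=(2L,2\eta)$ and $z_1=(L,-\eta)$, and define

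$$
A=\begin{pmatrix}-L&-3L\\-3\eta&-\eta\end{pmatrix}
\begin{pmatrix}3/5&1/3\\ \tanh2\eta&-\tanh\eta\end{pmatrix}^{-1}.
$$

The inverted matrix has negative determinant, so $A$ is well defined. By construction, $A\tanh z_0=z_1-z_0$ and $A\tanh z_1=-z_0-z_1$. Since tanh is odd, the block with $x(0)=0$ and $u=z_0$ has the cycle of pre-activations

$$z_0\to z_1\to-z_0\to-z_1\to z_0 .$$

To check Condition 1, let $E=\operatorname{diag}(1,\eta)$. Conjugation by $E$ preserves the diagonal and the determinant. As $\eta\to0$,

$$
E^{-1}AE\to
\begin{pmatrix}-L&-3L\\-3&-1\end{pmatrix}
\begin{pmatrix}3/5&1/3\\2&-1\end{pmatrix}^{-1}
=\frac1{19}\begin{pmatrix}-105L&22L\\-75&-6\end{pmatrix}.
$$

Hence

$$(\alpha,\beta,\Delta)\to\tfrac1{19}(105L,\ 6,\ 120L)\approx(1.915,\ 0.316,\ 2.189).$$

Since $0<L<0.35$, the limit satisfies every inequality of Lemma 1 strictly. For all small $\eta>0$, Condition 1 therefore holds and the trajectory does not converge.

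### 5.3 The Remaining Restrictions

**No global rate for tanh.** In any norm, the steps of a tanh block have length at most some constant $\ell$. Thus $\|x(1)-x_u\|\ge\|x(0)-x_u\|-\ell$, and no single $\bar\rho<1$ works for all initial states. A footnote in the supplement of [1] anticipates a restriction to bounded sets.

**The ReLU gain needs $\underline\sigma<1$.** Take $g=(1,-1,1)^T$ and

$$A=-\tfrac15(I+gg^T),\qquad B=(1,1,0)^T,\qquad b=(5,-1,2)^T .$$

This is a fully connected block with $\epsilon=\frac15$ and $\rho(I+A)=\frac45$. From $x(0)=0$, the pre-activations begin

$$
u=1:\ \ (6,0,2)\to\tfrac15(16,8,0),\qquad
u=0:\ \ (5,-1,2)\to\tfrac15(13,2,1)\to\tfrac1{25}(40,20,-8).
$$

Both are then in the region $z_1>z_2>0\ge z_3$, where

$$z^+=\tfrac15(3z_1+z_2,\ z_1+3z_2,\ 5z_3-z_1+z_2).$$

This region is invariant. In it, $x_3$ is frozen and $z_1+z_2$ decays geometrically. So both trajectories converge, and the difference $e$ of their limits satisfies $e_3=-\frac15$ and $B^T(Ae+B)=0$.

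Since $AB=-B/5$, the nonzero vector $e-5B$ is orthogonal to $B$ in both the energy and the Euclidean inner product. Hence $\|e\|>5\|B\|$ in both norms. With $\bar\rho=\frac45$, Eq. (3) would give $\|e\|\le5\|B\|$.

**Invariance depends on the norm.** For $n=3$ and $A=-I$, Condition 2 holds in the $\ell_1$ norm. With tanh, $u=0$ and $w=(0,1,1)$, the state $(t,0,0)$ with $t\ge0$ moves to a state of norm $t-\tanh t+2\tanh1>t$. No $\ell_1$ ball around $x_u=0$ is invariant.

## 6 Conclusions

The spectral radius condition alone does not make a NAIS-Net block stable, but the two weight constraints of [1] do, because each supplies a common norm. Given that norm, the trajectory estimates reduce to a translation of the state. In particular, a block started at zero is Lipschitz in its input with constant $2\|A^{-1}B\|$, at every depth and for both activations.

We have not treated untied weights. We also leave open whether Condition 2 always permits a change of norm for which part (c) holds.

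---

# Supplementary Material

## A Stability Proof

*Proof of Theorem 1.* The identity $y=(I+h\underline\sigma A)y-h\underline\sigma Ay$ gives $(1-\bar\rho)\|y\|\le h\underline\sigma\|Ay\|$. So $A$ is invertible, and

$$
\|x_{u+w}-x_u\|=\|A^{-1}Bw\|\le\underline\sigma\,\gamma(\|w\|). \tag{4}
$$

In the variable $y=x-x_u$, Eq. (2) becomes

$$y^+=F(y),\qquad F(y)=y+h\sigma(Ay).$$

The map $F$ fixes $0$ and *does not depend on the input*. Moreover,

$$
F(y)-F(\bar y)=J_D\,(y-\bar y), \tag{5}
$$

where $D_{ii}\in[0,1]$ is the difference quotient of $\sigma$ between $(Ay)_i$ and $(A\bar y)_i$, taken to be $1$ if these coincide. Condition 2 and continuity give $\|J_D\|\le1$, so $F$ is nonexpansive.

**Part (d).** Both $x(k)-x_u$ and $\bar x(k)-x_{\bar u}$ are orbits of $F$. With $p=x_u-x_{\bar u}$, it follows that

$$\|x(k)-\bar x(k)-p\|\le\|x(0)-\bar x(0)-p\| .$$

The triangle inequality gives Eq. (1). Eq. (3) follows because $\|x(0)-\bar x(0)\|\le\zeta$ and, by Eq. (4), $2\|p\|\le\gamma(\|u-\bar u\|)$.

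For the remaining parts, let $\sigma=\tanh$ and let the input be $u+w$. Write $e=x-x_u$ and $p=x_{u+w}-x_u$. Then $y=e-p$ is an orbit of $F$, and Eq. (1) with $\bar x\equiv x_u$ reads

$$\|e(k)\|\le\|e(0)\|+2\|p\|. \tag{6}$$

**Part (b).** Put $M=\max_{\|y\|\le2r}\|Ay\|_\infty$, and take $\underline\sigma\le(\tanh M)/M$.

If $\|p\|>r$, Eqs. (6) and (4) give $\|e(k)\|\le3\|p\|\le\gamma(\|w\|)$.

Otherwise $\|y(k)\|\le\|y(0)\|\le2r$ for all $k$. Since $(\tanh t)/t$ decreases in $|t|$, the matrix $D$ in Eq. (5) with $\bar y=0$ lies in $\mathcal D(\underline\sigma)$ at every step. Therefore

$$\|e(k)\|\le\bar\rho^{\,k}\|e(0)-p\|+\|p\|\le\bar\rho^{\,k}\|e(0)\|+2\|p\|\le\bar\rho^{\,k}\|e(0)\|+\gamma(\|w\|).$$

**Part (a).** Take $w=0$. Eq. (6) gives Lyapunov stability. Part (b), with $r$ arbitrary and $\underline\sigma$ chosen accordingly, shows that every trajectory converges to $x_u$. This also excludes any other equilibrium.

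**Part (c).** It suffices to find a constant $C$, depending only on $A$ and $h$, such that

$$\|e\|\ge C\|p\|\quad\Longrightarrow\quad\|e^+\|\le\|e\|. \tag{7}$$

Indeed, take $\underline\sigma\le1/(C+2)$. When the premise of Eq. (7) fails, Eqs. (6) and (4) give $\|e^+\|\le(C+2)\|p\|\le\gamma(\mu)$. In either case, one step maps $\mathcal X$ into itself.

Write $q=\|I+hA\|<1$, $\ z=A(e-p)$ and $s=\tanh z=Dz$ with $D_{ii}\in[0,1]$. Then $e^+=e+hs$.

In the maximum norm, use

$$e^+=(I-D)e+D\big((I+hA)e-hAp\big).$$

Each coordinate is a convex combination, and $\|hA\|\le2$. So $\|e^+\|\le\max\{\|e\|,\ q\|e\|+2\|p\|\}$, and $C=2/(1-q)$ works.

In the energy norm, $-hs^TAs\le(1+q)s^Ts\le(1+q)s^Tz$. Also $s^Tz\ge\|s\|_\infty\|z\|_\infty$, because every $s_iz_i$ is nonnegative and both maxima occur at the same index. Thus

$$
\|e^+\|^2-\|e\|^2=-2hs^T(z+Ap)-h^2s^TAs
\le-h\|s\|_\infty\big[(1-q)\|z\|_\infty-2\|Ap\|_1\big].
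$$

By equivalence of norms, $\|z\|_\infty\ge c_1(\|e\|-\|p\|)$ and $\|Ap\|_1\le c_2\|p\|$, with $c_1,c_2>0$ depending only on $A$. So $C=1+2c_2/\big((1-q)c_1\big)$ works. ∎

## B Proofs for the Weight Constraints

*Proof of Theorem 2.* The eigenvalues of $Q=-A$ lie in $(0,2/h)$, and the energy norm is $\|Q^{1/2}x\|_2$. The matrix

$$Q^{1/2}J_DQ^{-1/2}=I-hQ^{1/2}DQ^{1/2}$$

is symmetric, so $\|J_D\|=\rho(J_D)$. For $D\in\mathcal D(\underline\sigma)$,

$$0\prec h\underline\sigma Q\preceq hQ^{1/2}DQ^{1/2}\preceq hQ\prec2I,$$

which gives Condition 2. For a fully connected block, the eigenvalues of $hQ$ lie in $[h\epsilon,\,h(1-\epsilon)]\subset(0,2)$. ∎

*Proof of Theorem 3.* Let $q=\|I+hA\|_\infty<1$ and $D\in\mathcal D(\underline\sigma)$. Row $i$ of $J_D=(I-D)+D(I+hA)$ has absolute sum at most

$$1-D_{ii}+D_{ii}\,q\le1-\underline\sigma(1-q)<1 .$$

For a convolutional block, a row of $A$ belonging to channel $c$ has $-1-\delta_c$ on the diagonal. Its other nonzero entries are the other weights feeding that channel, each appearing at most once. Hence $\|I+A\|_\infty\le1-\epsilon$, and $I+hA=(1-h)I+h(I+A)$ has norm at most $1-h\epsilon$. ∎

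## C Proof of the Two-Neuron Test

*Proof of Lemma 1.* By the Schur–Cohn (Jury) criterion, a real $2\times2$ matrix $J$ has $\rho(J)<1$ exactly when $\det(I-J)$, $\det(I+J)$ and $1-\det J$ are all positive. For $J=I+\operatorname{diag}(d_1,d_2)A$ with $d_1,d_2\in(0,1]$,

$$
\begin{aligned}
\det(I-J)&=\Delta d_1d_2>0,\\
\det(I+J)&=(2-\alpha d_1)(2-\beta d_2)+(\Delta-\alpha\beta)d_1d_2>0,\\
1-\det J&=\alpha d_1+\beta d_2-\Delta d_1d_2\ \ge\ (\alpha+\beta-\Delta)d_1d_2>0 .
\end{aligned}
$$

The spectral radius is continuous and $\mathcal D(\underline\sigma)$ is compact, so Condition 1 holds. ∎
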